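\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\dm}{d_{\max}}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Diffusion Index Inference with Tensor Data:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
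In this paper, we revisit the theory of Chen, Han and Yu (2025) for forecasts
built on a Canonical Polyadic (CP) tensor factor model. Their main result is that
the least squares coefficients and the forecast of the conditional mean are
asymptotically normal when the factors have different strengths. We give a short
proof that starts from the estimation algorithm and imports no result on tensor
decompositions. Once each loading error is weighted by the strength of its
factor, the algorithm is a small perturbation of an explicit linear contraction.
One identity then carries the resulting bound to the factors, the regression and
the forecast. The proof covers correlated factors and requires a weaker warm
start. An additional lemma gives the rates and limiting distribution of very weak
factors at an arbitrary date.
\end{abstract}

\section{Introduction}

Diffusion index forecasting, developed by \citet{SW} and \citet{BN}, predicts a
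target series from a few factors estimated on a large data set. \citet{CHY},
henceforth CHY, extend the method to tensor-valued predictors. They estimate a CP
factor model by the contemporary covariance-based iterative simultaneous
orthogonalization (CC-ISO) algorithm. Their main result, Theorems 3.3 and 3.4,
gives the normal limits on which prediction intervals rest. It builds on their
Theorems 3.1 and 3.2 for the estimated factors.

The proof in CHY, the only one we know of, has three layers. It takes the
convergence rate of the loadings from \citet{CHY24}. It then splits the sample
second moments of the estimated factors into nine terms. Finally, an eight-part
lemma transfers these bounds to the regression.

In this paper, we prove all four theorems, including the convergence of the
algorithm, from two observations. First, if the error in the $j$th loading is
multiplied by the strength $s_j$, no large ratio of strengths appears in the
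CC-ISO update. Its linear part vanishes for tensors of order at least three. For
matrices, it multiplies each relevant coordinate by a factor correlation. In both
cases it is a contraction. Second, this weighted error is exactly what enters the
factor estimates, through identity \eqref{eq:id} below. That identity and the
triangle inequality replace the other two layers.

The main result needs only Lemmas \ref{lem:noise}--\ref{lem:load}. So do the
factor theorems under the rate condition of the main result. For still weaker
factors, one must also show that the noise at a given date is not aligned with
the estimated loadings. CHY use the bound $\max_{\|u\|=1}u^\top e_t=O_p(1)$ at
this point, where $e_t$ is the vectorized noise. That maximum equals $\|e_t\|$
and typically diverges. Lemma \ref{lem:date} supplies a valid replacement.

Our argument draws on several lines of work. The orthogonalized iteration, and
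the fact that it multiplies errors across modes, are due to \citet{HZ} and
\citet{HYZC}; see \citet{SS} for a related scheme. \citet{CHYY} accommodate
correlated factors by adding a second projection, whereas we leave CC-ISO
unchanged. Error bounds that scale with the strength of each component appear in
\citet{AY} for orthogonally decomposable tensors. Choosing a norm adapted to the
linearization is a classical device \citep{OR}. The regression step follows the
outline of \citet{BN} and CHY, and the net argument is the one CHY use. Lemma
\ref{lem:date} adapts the leave-neighbor-out idea of \citet{CY}.

Section 2 describes the model and the estimator. Section 3 states the theorems,
numbered as in CHY, and compares the hypotheses with theirs. Section 4 concludes.
Appendix A proves the theorems and Appendix B the lemmas. The covariance
thresholding and sparse regression results of CHY are not treated here.

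\subsection{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of
a matrix or tensor. Thus $\|\mathcal A\|$ is the largest inner product of
$\mathcal A$ with an outer product of unit vectors. The mode-$k$ product is
$\times_k$. The symbol $\otimes$ denotes the outer product or, after
vectorization, the Kronecker product. For a time series,
$\|v\|_T=(T^{-1}\sum_{t\le T}\|v_t\|^2)^{1/2}$. The constant $C$, and those
implicit in $\lesssim$ and $O(\cdot)$, depend only on the fixed quantities of the
model. We often use telescoping: for bounded vectors,
$\otimes_{k=1}^Ku_k-\otimes_{k=1}^Kv_k$ is a sum of $K$ rank-one tensors of norm
$O(\max_k\|u_k-v_k\|)$.

We cite four general facts, in which $\alpha(\cdot)$ denotes strong mixing
coefficients.
\begin{itemize}
\item[(F1)] If $X$ depends on dates up to $t$ and $Y$ on dates from $t+m$ on,
then $|\mathrm{Cov}(X,Y)|\le8\alpha(m)^{1/2}(\EE X^4\,\EE Y^4)^{1/4}$
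\citep[Corollary A.2]{HH}.
\item[(F2)] If $X_t$ is a centered stationary vector sequence with finite fourth
moments and $\sum_m\alpha(m)^{1/2}<\infty$, then
$n^{-1/2}\sum_{t\le n}X_t\xrightarrow{d}N(0,\sum_{j\in\mathbb Z}\EE X_0X_j^\top)$
\citep{Ib}.
\item[(F3)] Say that $X$ has \emph{tail exponent} $\nu>0$ if
$\PP(|X|\ge x)\le c_1\exp(-c_2x^\nu)$ for all $x>0$. Let $X_t$ be centered with
tail exponent $\nu$, let $\alpha(m)\le\exp(-c_0m^\gamma)$, and suppose
$1/\eta=1/\nu+1/\gamma>1$. Then, for $n\ge4$ and $x>1$,
\[
\PP\Big(\Big|\sum_{t\le n}X_t\Big|\ge x\Big)\le n e^{-x^\eta/C}+2e^{-x^2/(Cn)}.
\]
This is Theorem 1 and Remark 1 of \citet{MPR}, with their variance constant
bounded by (F1).
\item[(F4)] Let $N$ be symmetric with top eigenvector $v$ and all other
eigenvalues at most $\mu-1/2$. Then $\sin\angle(x,v)\le2\|Nx-\mu x\|$ for every
unit vector $x$ \citep{DK}. To see this, expand $x$ in an eigenbasis of $N$.
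\end{itemize}

\section{Model and Estimation}

We observe $y_t\in\R$, $w_t\in\R^p$ and $\cX_t\in\R^{d_1\times\cdots\times d_K}$
for $t=1,\dots,T$, where
\begin{equation}\label{eq:model}
y_{t+h}=\beta_0^\top w_t+\beta_1^\top f_t+\epsilon_{t+h},\qquad
\cX_t=\sum_{i=1}^rs_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\cE_t .
\end{equation}
Here $\|a_{ik}\|=1$, $\EE f_{it}^2=1$, $\EE\cE_t=0$ and $s_1\ge\dots\ge s_r$. The
integers $K\ge2$, $h\ge1$, $r$, $p$ and the vector
$\beta=(\beta_0^\top,\beta_1^\top)^\top$ are fixed, while $d=\prod_kd_k$ and $T$
tend to infinity. Put $\dm=\max_kd_k$, $e_t=\mathrm{vec}(\cE_t)$,
$z_t=(w_t^\top,f_t^\top)^\top$ and $S=\diag(s_1,\dots,s_r)$.

The \emph{dual} of $A_k=(a_{1k},\dots,a_{rk})$ is
$B_k=A_k(A_k^\top A_k)^{-1}=(b_{1k},\dots,b_{rk})$. Let $A$ and $B$ be the
$d\times r$ matrices with columns $\otimes_ka_{ik}$ and $\otimes_kb_{ik}$. Hats
denote the same objects built from estimated loadings. CC-ISO proceeds as
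follows.

Step 1. Take initial unit vectors $\hat a_{ik}^{(0)}$ and compute the duals
$\hat B_k$.

Step 2. For $k=1,\dots,K$ in turn, replace each $\hat a_{ik}$ by the top
eigenvector of $\sum_tZ_{t,ik}Z_{t,ik}^\top$, where
$Z_{t,ik}=\cX_t\times_{l\ne k}\hat b_{il}^\top$, and then recompute $\hat B_k$.
We call this a \emph{sweep}.

Step 3. Repeat Step 2. The theory in CHY concerns the converged output. Ours
holds for any number $m\ge C_*\log d$ of sweeps, possibly data dependent, where
$C_*$ is a large constant.

Step 4. Set $\hat s_i\hat f_{it}=\cX_t\times_{k=1}^K\hat b_{ik}^\top$, with
$\hat s_i>0$ chosen so that $\|\hat f_i\|_T=1$.

As in CHY, signs are fixed by $a_{ik}^\top\hat a_{ik}\ge0$, and $H=\hat S^{-1}S$.
Let $\hat\beta$ be the least squares coefficient of $y_{t+h}$ on
$\hat z_t=(w_t^\top,\hat f_t^\top)^\top$ over $t\le T-h$. The forecast of
$y_{T+h|T}=\beta^\top z_T$ is $\hat y_{T+h|T}=\hat\beta^\top\hat z_T$.

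\section{Asymptotic Properties}

\subsection{Estimation of Factors}

\begin{assumption}\label{a1}
(i) Uniformly over unit vectors $u$ and $v$, the variables $u^\top e_t$ and
$v^\top f_t$ have tail exponents $\nu_1$ and $\nu_2$.
(ii) $(f_t,e_t)$ is stationary with $\alpha(m)\le\exp(-c_0m^\gamma)$, where
$c_0,\gamma>0$.
(iii) $\|\EE e_te_t^\top\|\le C_0$, and the eigenvalues of
$\Sigma_f=\EE f_tf_t^\top$ lie in $[C_0^{-1},C_0]$.
(iv) The processes $(f_t)$ and $(e_t)$ are independent.
\end{assumption}

\begin{assumption}\label{a2}
(i) $s_i^2\asymp d^{\alpha_i}$ with $0<\alpha_r\le\dots\le\alpha_1\le1$. Both
$1/\eta_1=2/\nu_1+1/\gamma$ and $1/\eta_2=1/\nu_1+1/\nu_2+1/\gamma$ exceed one,
and
\[
\psi:=\frac1{s_r}\sqrt{\frac{\dm}{T}}+\frac{\dm^{1/\eta_1}}{s_r^2T}
+\frac{\dm^{1/\eta_2}}{s_rT}+\frac1{s_r^2}\to0 .
\]
(ii) $\max_k\|A_k^\top A_k-I_r\|\le\delta$ for a constant $\delta<1$.
(iii) With probability tending to one, the initial error
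$\psi_0=\max_{i,k}\sin\angle(\hat a_{ik}^{(0)},a_{ik})$ satisfies
$(s_1/s_r)\psi_0^{K-1}\le c_*$, where $c_*>0$ is a small constant depending on
$K,r,\delta,C_0$.
\end{assumption}

The initial estimates may depend on the data in any way. In the next two
theorems, $t$ is any nonrandom date in $\{1,\dots,T\}$ and may vary with $T$.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2},
\[
\|\hat f_t-Hf_t\|=O_p(\psi+d^{-\alpha_r/2}),\qquad
\|\hat f_t-f_t\|=O_p(\psi+d^{-\alpha_r/2}+T^{-1/2}).
\]
\end{theorem}

\begin{assumption}\label{a3}
$B^\top e_t\xrightarrow{d}N(0,\Sigma_{Be})$ with $\Sigma_{Be}$ nonsingular.
\end{assumption}

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a3}, if $s_r\psi\to0$, then
$\hat S(\hat f_t-Hf_t)\xrightarrow{d}N(0,\Sigma_{Be})$.
\end{theorem}

\begin{remark}
The warm-start condition of CHY entails $C_{1,K}(s_1/s_r)^2\psi_0^{2K-3}<1$, so
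that $(s_1/s_r)\psi_0^{K-1}\le(\psi_0/C_{1,K})^{1/2}$. It therefore implies
Assumption \ref{a2}(iii) when $C_{1,K}$ is large, and for every $C_{1,K}>0$ when
$\psi_0\to0$. We do not need the second term of their condition or the
restriction $T\le C\exp(\dm)$. Theorem \ref{t2} assumes $s_r\psi\to0$ in place of
their $s_1\psi\to0$.
\end{remark}

\begin{remark}
Two points in the printed hypotheses of CHY need interpretation. First, their
Assumption 3.2 displays $O(1)$ where we write $\psi\to0$, but their discussion
and their proof both use it as $o(1)$. We make no claim when $\psi\asymp1$, a
case that the hypotheses of Theorems \ref{t2}--\ref{t4} exclude anyway. Second,
they describe $C_{1,K}$ as a function of $K$, while we let it depend on the other
fixed constants too. Some such dependence is necessary. If two columns of $A_k$
are within angle $\psi_0$, their initial estimates may coincide, and Step 1 is
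then undefined.
\end{remark}

\subsection{Inference for Diffusion Index Model}

Define $\Sigma_{zz}=\EE z_tz_t^\top$,
$\Omega=\sum_{|j|<h}\EE[z_tz_{t+j}^\top\epsilon_{t+h}\epsilon_{t+j+h}]$ and
$V=\Sigma_{zz}^{-1}\Omega\Sigma_{zz}^{-1}$. The law of the process
$(z_t,\epsilon_t)$ does not vary with $d$ or $T$.

\begin{assumption}\label{a4}
(i) $z_t$ and $\epsilon_{t+h}$ are independent of $\cE_s$ for all $t,s$.
(ii) The coordinates of $z_t$ have tail exponent $\nu_3$, and $\epsilon_t$ has
tail exponent $\nu_4$.
(iii) $(z_t,e_t,\epsilon_t)$ is stationary with $\alpha(m)\le\exp(-c_0m^\gamma)$.
(iv) $\EE[\epsilon_{t+h}\mid y_t,z_t,y_{t-1},z_{t-1},\dots]=0$.
(v) $\Sigma_{zz}$ and $\Omega$ are nonsingular.
(vi) Both $1/\eta_4=1/\nu_1+1/\nu_3+1/\gamma$ and
$1/\eta_5=1/\nu_1+1/\nu_4+1/\gamma$ exceed one, and $(s_1+\sqrt T)\psi^*\to0$,
where $\psi^*$ is $\psi$ with $\eta_2$ replaced by $\min\{\eta_2,\eta_4,\eta_5\}$.
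\end{assumption}

The following two theorems form the main result.

\begin{theorem}\label{t3}
Let $\tilde\beta=(\beta_0^\top,\beta_1^\top H^{-1})^\top$. Under Assumptions
\ref{a1}, \ref{a2} and \ref{a4},
\[
\sqrt T(\hat\beta-\tilde\beta)\xrightarrow{d}N(0,V).
\]
\end{theorem}

\begin{theorem}\label{t4}
Let $\sigma_T^2=T^{-1}z_T^\top Vz_T+\beta_1^\top S^{-1}\Sigma_{Be}S^{-1}\beta_1$
be almost surely positive, so that the ratio below is defined. Under Assumptions
\ref{a1}--\ref{a4},
\[
\frac{\hat y_{T+h|T}-y_{T+h|T}}{\sigma_T}\xrightarrow{d}N(0,1).
\]
The conditional law of this ratio given $z_T$ has the same limit in probability.
\end{theorem}

The proof explains Assumption \ref{a4}(vi). The two leading terms of the forecast
error have orders $T^{-1/2}$ and $\|S^{-1}\beta_1\|\ge\|\beta_1\|/s_1$, while
estimating the factors leaves a remainder of order $\psi^*$.

\begin{remark}
CHY have $\Sigma_{zz,\epsilon}=\EE[z_tz_t^\top\epsilon_{t+h}^2]$ in place of
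$\Omega$ and describe (iv) as a martingale difference condition. The two matrices
agree when $h=1$, and for any $h$ when $z_t\epsilon_{t+h}$ is a martingale
difference sequence. Our conclusions are then identical to theirs. For $h\ge2$,
(iv) alone does not remove the lagged terms. For example, take $h=2$, $w_t=1$,
centered factors and $\epsilon_t=v_t+v_{t-1}$, with $v_t$ i.i.d.\ $N(0,1)$ and
independent of everything else. The intercept has asymptotic variance $4$, while
$\Sigma_{zz,\epsilon}$ gives $2$. The case $h=0$ is vacuous, since (iv) would
force $\epsilon_t=0$.
\end{remark}

\section{Conclusion}

The asymptotic theory of tensor diffusion index forecasts reduces to a bound on
the loading errors weighted by factor strength. In these coordinates CC-ISO is a
local contraction even when the factors are correlated, and one identity turns
the bound into limit theorems for the coefficients and the forecast. The proof of
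the main result uses the algorithm only through Lemma \ref{lem:load}, so it
applies to any loading estimator that satisfies that lemma.

\appendix
\section{Proofs of Theorems}

Let $\cW=(s_r\sqrt T)^{-1}(\cE_1,\dots,\cE_T)$ be the scaled noise, stacked into
a tensor whose last mode is time. Lemmas \ref{lem:noise} and \ref{lem:load} give
\[
\|\cW\|^2=O_p(\psi),\qquad s_i\|\hat a_{ik}-a_{ik}\|=O_p(s_r\psi),\qquad
\|\hat b_{ik}-b_{ik}\|=O_p(\psi).
\]
Put $\Delta_t=H^{-1}\hat f_t-f_t$. Since $\hat S\hat f_t=\hat B^\top(ASf_t+e_t)$
and $\hat B^\top\hat A=I_r$,
\begin{equation}\label{eq:id}
S\Delta_t=Df_t+\hat B^\top e_t,\qquad D:=\hat B^\top(A-\hat A)S=O_p(s_r\psi).
\end{equation}
We have $\EE\|B^\top e_t\|^2\lesssim1$ and, by telescoping,
$\|(\hat B-B)^\top e\|_T=s_r\|\cW\|O_p(\psi)$. Also
$\hat s_i/s_i=\|f_i+\Delta_i\|_T$, and $\|f_i\|_T=1+O_p(T^{-1/2})$ by (F1). The
triangle inequality yields
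\begin{equation}\label{eq:avg}
\|\Delta\|_T=O_p(\psi+s_r^{-1}),\qquad
\|H-I_r\|=O_p(\psi+s_r^{-1}+T^{-1/2}).
\end{equation}
At a single date, expand $e_t^\top(\otimes_k\hat b_{ik}-\otimes_kb_{ik})$ in the
differences $\hat b_{ik}-b_{ik}$. The linear terms are $O_p(\sqrt{\dm}\,\psi)$,
because $\EE\|\cE_t\times_{l\ne k}b_{il}^\top\|^2\lesssim d_k$. The other terms
are $\|\cE_t\|O_p(\psi^2)$. As $\sqrt{\dm}\le s_r\sqrt T\psi$ and
$\|\cE_t\|\le s_r\sqrt T\|\cW\|$,
\begin{equation}\label{eq:date}
\|(\hat B-B)^\top e_t\|=O_p(s_r\sqrt T\psi^2).
\end{equation}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
We have $(\hat B-B)^\top e_t=o_p(1+s_r\psi)$. This follows from \eqref{eq:date}
if $\sqrt T\psi\to0$, and from Lemma \ref{lem:date} in general. By \eqref{eq:id},
\[
\hat S(\hat f_t-Hf_t)=S\Delta_t=B^\top e_t+O_p(s_r\psi)+o_p(1),
\]
which proves Theorem \ref{t2}. It also gives $\Delta_t=O_p(\psi+s_r^{-1})$.
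Theorem \ref{t1} now follows from $\hat f_t-Hf_t=H\Delta_t$ and \eqref{eq:avg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The vector $\check\beta=\diag(I_p,H)\hat\beta$ is the least squares coefficient
on the rescaled regressors $\check z_t=z_t+(0^\top,\Delta_t^\top)^\top$. Hence,
with sums over $t\le T-h$,
\[
\check\beta-\beta=\Big(\frac1T\sum_t\check z_t\check z_t^\top\Big)^{-1}
\frac1T\sum_t\check z_t(\epsilon_{t+h}-\beta_1^\top\Delta_t).
\]
Every average involving $\Delta_t$ is $O_p(\psi^*)=o_p(T^{-1/2})$. Indeed,
$\|\Delta\|_T^2=O_p(\psi)$ by \eqref{eq:avg}. If $v_t$ is $\epsilon_{t+h}$ or a
coordinate of $z_t$, then \eqref{eq:id} and Lemma \ref{lem:noise} give
\[
\frac1T\sum_tv_t\Delta_t=S^{-1}D\,\frac1T\sum_tv_tf_t
+S^{-1}\hat B^\top\frac1T\sum_tv_te_t=O_p(\psi^*),
\]
since the columns of $\hat B$ are rank-one tensors of norm $O_p(1)$. By (F1),
$T^{-1}\sum_tz_tz_t^\top\to\Sigma_{zz}$ in probability. Dropping the last
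$L=\lceil T^{1/4}\rceil$ summands at a cost of $O_p(T^{-1/4})$, we obtain
\begin{equation}\label{eq:lin}
\sqrt T(\check\beta-\beta)=G_T+o_p(1),\qquad
G_T=\Sigma_{zz}^{-1}\frac1{\sqrt T}\sum_{t\le T-h-L}z_t\epsilon_{t+h}.
\end{equation}
By Assumption \ref{a4}(iv), the summands are centered and uncorrelated at lags
$h$ and beyond. So $G_T\xrightarrow{d}N(0,V)$ by (F2). Finally,
$\hat\beta-\tilde\beta=\diag(I_p,H^{-1})(\check\beta-\beta)$ and $H=I_r+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
As $\sqrt T\psi\to0$, \eqref{eq:id} and \eqref{eq:date} give
$\Delta_T=S^{-1}B^\top e_T+O_p(\psi)$. Using \eqref{eq:lin} and
$(s_r\sqrt T)^{-1}\le\psi$,
\begin{align*}
\hat y_{T+h|T}-y_{T+h|T}&=z_T^\top(\check\beta-\beta)+\check\beta_1^\top\Delta_T\\
&=T^{-1/2}z_T^\top\{G_T+o_p(1)\}+\beta_1^\top S^{-1}B^\top e_T+O_p(\psi).
\end{align*}
Now $\sigma_T\gtrsim T^{-1/2}\|z_T\|+\|\beta_1\|/s_1$, and either $\beta_1\ne0$
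or $z_T\ne0$ almost surely. Thus $1/\sigma_T=O_p(s_1+\sqrt T)$, and both
remainders are $o_p(\sigma_T)$. The ratio in the theorem is therefore
$c_T^\top N_T+o_p(1)$, where
\[
N_T=\begin{pmatrix}V^{-1/2}G_T\\ \Sigma_{Be}^{-1/2}B^\top e_T\end{pmatrix},\qquad
c_T=\frac1{\sigma_T}\begin{pmatrix}T^{-1/2}V^{1/2}z_T\\
\Sigma_{Be}^{1/2}S^{-1}\beta_1\end{pmatrix},\qquad\|c_T\|=1 .
\]
The vector $G_T$ depends on dates up to $T-L$, and $e_T$ is independent of $z_T$.
So (F1) and the two normal limits give, for fixed $v$ and uniformly over
functions $|\chi|\le1$,
\[
\EE[\chi(z_T)e^{\mathrm iv^\top N_T}]=\EE[\chi(z_T)]\,e^{-\|v\|^2/2}+o(1).
\]
Equivalently, $\varphi_T(v)=\EE[e^{\mathrm iv^\top N_T}\mid z_T]$ tends to
$e^{-\|v\|^2/2}$ in mean. Since $\varphi_T$ has Lipschitz constant
$\EE[\|N_T\|\mid z_T]=O_p(1)$, it converges in probability uniformly on bounded
sets. As $c_T$ is a function of $z_T$, we may take $v=xc_T$ for $x\in\R$. This
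gives the conditional limit, and taking expectations gives the unconditional one.
\end{proof}

\section{Lemmas and Proofs}

Assumptions \ref{a1} and \ref{a2} hold throughout. Let $\cU\subset\R^d$ be the
set of products $\otimes_ku_k$ of unit vectors $u_k\in\R^{d_k}$.

\begin{lemma}\label{lem:noise}
We have $\|\cW\|^2=O_p(\psi)$. If $v_t$ is a coordinate of $f_t$, then
\[
\sup_{u\in\cU}\Big|\frac1T\sum_{t\le T}v_te_t^\top u\Big|=O_p(s_r\psi).
\]
Under Assumption \ref{a4}, the last bound holds with $\psi^*$ in place of $\psi$
when $v_t$ is $\epsilon_{t+h}$ or a coordinate of $z_t$ and the sum stops at
$T-h$.
\end{lemma}

\begin{proof}
Take a $1/(2K)$-net of each unit sphere, with at most $(1+4K)^{d_k}$ points. By
telescoping, the supremum over $\cU$ of the norm of a linear map is at most twice
its maximum over the product net, which has at most $e^{C\dm}$ points.

A product of variables with tail exponents $\nu$ and $\nu'$ has tail exponent
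$(1/\nu+1/\nu')^{-1}$. So (F3) applies to $(e_t^\top u)^2-\EE(e_t^\top u)^2$ with
$\eta=\eta_1$. It applies to the centered variables $v_te_t^\top u$ with
$\eta=\eta_2$, $\eta_4$ or $\eta_5$. Take $x=C'(\sqrt{T\dm}+\dm^{1/\eta})$. Then
$x^2/T\ge C'^2\dm$ and $x^\eta\ge C'^{\eta}\max\{T^{\eta/2},\dm\}$. For large
$C'$, a union bound shows that all the sums over the net are at most $x$ in
modulus with probability tending to one. This proves the claims for $v_t$. It
also gives
$s_r^2T\|\cW\|^2=\sup_{u\in\cU}\sum_t(e_t^\top u)^2=O_p(T+\dm^{1/\eta_1})$,
because $\sqrt{T\dm}\le T+\dm^{1/\eta_1}$.
\end{proof}

\begin{lemma}\label{lem:svd}
Let $M=ag^\top+R$ with unit vectors $a,g$ and $\|R\|\le1/10$. The top eigenvector
$x(R)$ of $MM^\top$, scaled so that $a^\top x(R)=1$, satisfies
\[
x(R)=a+(I-aa^\top)Rg+O(\|R\|^2).
\]
\end{lemma}

\begin{proof}
With $v=a+Rg$, we have $MM^\top=vv^\top+R(I-gg^\top)R^\top$. Applying (F4) with
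$N=vv^\top$ and $\mu=\|M\|^2\ge0.81$ gives $\sin\angle(x(R),v)\le2\|R\|^2$. Hence
$x(R)=v/(a^\top v)+O(\|R\|^2)$, and
$v/(a^\top v)=a+(I-aa^\top)Rg/(1+a^\top Rg)$.
\end{proof}

\begin{lemma}\label{lem:load}
For all $i$ and $k$, $s_i\|\hat a_{ik}-a_{ik}\|=O_p(s_r\psi)$ and
$\|\hat b_{ik}-b_{ik}\|=O_p(\psi)$.
\end{lemma}

\begin{proof}
\emph{Weighted coordinates.} Let $g_j\in\R^T$ be the unit vector in the direction
of $(f_{j1},\dots,f_{jT})$, and let $\lambda_j=s_r/(s_j\|f_j\|_T)$. The data,
stacked in time and divided by $s_r\sqrt T$, form the tensor
\begin{equation}\label{eq:stack}
\sum_j\lambda_j^{-1}a_{j1}\otimes\cdots\otimes a_{jK}\otimes g_j+\cW .
\end{equation}
Since $\Sigma_f$ has unit diagonal and eigenvalues at least $1/C_0$, its
off-diagonal entries are at most $1-1/C_0$ in modulus. Put $\varrho=1-1/(2C_0)$.
By (F1), the event
\[
\cF=\{1/2\le\|f_j\|_T\le2\text{ for all }j,\quad
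|g_i^\top g_j|\le\varrho\text{ for all }i\ne j\}
\]
has probability tending to one. On $\cF$, $s_r/(2s_1)\le\lambda_j\le2$. By Lemma
\ref{lem:noise},
\[
\zeta:=\|\cW\|^2+\max_j\|\cW\times_{K+1}g_j^\top\|=O_p(\psi).
\]
The rest of the proof is deterministic. We work on $\cF$, with $\zeta$ small and
Assumption \ref{a2}(iii) in force.

Rescaling a loading only rescales its dual vector, so it does not affect the
updates. We may thus represent the current loadings by
\[
\bar a_{jl}=\hat a_{jl}/(a_{jl}^\top\hat a_{jl})=a_{jl}+\lambda_j\xi_{jl},
\]
with matrices $\bar A_l$ and dual vectors $\bar b_{il}$. By Assumption
\ref{a2}(ii), the dual is a bounded Lipschitz function of $\bar A_l$ on a ball of
fixed radius around $A_l$. The bounds below keep all iterates in this ball.
Duality gives
\begin{equation}\label{eq:dual}
a_{jl}^\top\bar b_{il}=\mathbf 1\{i=j\}-\lambda_j\xi_{jl}^\top\bar b_{il}.
\end{equation}

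\emph{One update.} Fix $(i,k)$ and let
$\pi_j=\prod_{l\ne k}a_{jl}^\top\bar b_{il}$, so that $\pi_i$ is close to one.
Contract \eqref{eq:stack} with $\bar b_{il}$ for $l\ne k$ and multiply by
$\lambda_i/\pi_i$. The result is the $d_k\times T$ matrix
\begin{equation}\label{eq:M}
M=a_{ik}g_i^\top+\lambda_iR,\qquad
R=\frac1{\pi_i}\Big(\sum_{j\ne i}\frac{\pi_j}{\lambda_j}a_{jk}g_j^\top
+\cW\times_{l\ne k}\bar b_{il}^\top\Big).
\end{equation}
The new loading is the top eigenvector of $MM^\top$. By Lemma \ref{lem:svd}, for
small $R$ the new value of $\xi_{ik}$ is
\begin{equation}\label{eq:Phi}
\Phi_{ik}(\xi,\cW)=P_{ik}Rg_i+O(\|R\|^2),\qquad P_{ik}=I-a_{ik}a_{ik}^\top .
\end{equation}

\emph{The first sweep.} Assumption \ref{a2}(iii) makes $\psi_0$ small, and
initially $\|\bar a_{jl}-a_{jl}\|\le2\psi_0$. For $j\ne i$, \eqref{eq:dual} gives
$|\pi_j|\lesssim\prod_{l\ne k}\|\bar a_{jl}-a_{jl}\|$. When $k=1$, it follows
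that $|\pi_j|/\lambda_j\lesssim(s_1/s_r)\psi_0^{K-1}\le c_*$. When $k>1$, the
product contains the updated factor $\lambda_j\|\xi_{j1}\|$, so
$|\pi_j|/\lambda_j\lesssim\|\xi_{j1}\|$. By \eqref{eq:Phi}, every $\xi_{ik}$ is
$O(c_*+\|\cW\|)$ after the first sweep.

\emph{Later sweeps.} For $j\ne i$, \eqref{eq:dual} gives
$\pi_j/\lambda_j=\lambda_j^{K-2}\prod_{l\ne k}(-\xi_{jl}^\top\bar b_{il})$. This
is of second order in $\xi$ unless $K=2$. Moreover, $\pi_i-1$ and
$\bar b_{il}-b_{il}$ are of first order. Substituting into \eqref{eq:Phi}, we
obtain for small $\xi$
\begin{equation}\label{eq:exp}
\Phi_{ik}(\xi,\cW)=(\cL\xi)_{ik}+O\big(\max_{j,l}\|\xi_{jl}\|^2+\zeta\big).
\end{equation}
Here $\cL=0$ if $K\ge3$. If $K=2$ and $l$ is the mode other than $k$,
\[
(\cL\xi)_{ik}=-\sum_{j\ne i}(g_i^\top g_j)(b_{il}^\top\xi_{jl})P_{ik}a_{jk},
\quad\text{so}\quad
b_{jk}^\top(\cL\xi)_{ik}=-(g_i^\top g_j)\,b_{il}^\top\xi_{jl}\quad(j\ne i).
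\]
Let $[\xi]=\max_{k,\,i\ne j}|b_{jk}^\top\xi_{ik}|$, read as zero if $r=1$. Then
$[\cL\xi]\le\varrho[\xi]$, and $\theta\|(\cL\xi)_{ik}\|\le\varrho[\xi]$ for some
constant $\theta>0$. Hence
\[
|\cL\xi|\le\varrho|\xi|\quad\text{in the norm}\quad
|\xi|=\max\big\{[\xi],\ \theta\max_{i,k}\|\xi_{ik}\|\big\}.
\]
This norm is equivalent to $\max_{i,k}\|\xi_{ik}\|$ and is itself a maximum over
the blocks $(i,k)$. With $q=(1+\varrho)/2$ and a small constant $\kappa$,
\eqref{eq:exp} gives
\[
|\Phi(\xi,\cW)|\le q|\xi|+(1-q)C\zeta\qquad\text{for }|\xi|\le\kappa .
\]
For small $c_*$, the first sweep ends in this ball. If
$|\xi|\le C\zeta+x\le\kappa$ with $x\ge0$, every updated block has norm at most
$C\zeta+qx$. After $m$ sweeps, therefore, $|\xi|\le C\zeta+\kappa q^{m-1}$. This
is $O_p(\psi)$, because $m\ge C_*\log d$ and $\psi\ge s_r^{-2}\gtrsim1/d$. Both
claims follow from $\|\hat a_{ik}-a_{ik}\|\le\lambda_i\|\xi_{ik}\|$ and
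$\lambda_i\le2s_r/s_i$.
\end{proof}

The proof of the main result is now complete. The last lemma serves only to
extend Theorems \ref{t1} and \ref{t2} beyond the case $\sqrt T\psi\to0$.

\begin{lemma}\label{lem:date}
For any nonrandom $t\in\{1,\dots,T\}$, $\|(\hat B-B)^\top e_t\|=o_p(1+s_r\psi)$.
\end{lemma}

\begin{proof}
We compare the estimator with one computed after deleting the noise near date
$t$. We keep the notation of the previous proof and work on $\cF$.

\emph{The fixed point.} Allow $\xi$ and $\cW$ to be complex, with transposes left
unconjugated. Passing to the complex spectral norm changes the norm of a real
tensor by a bounded factor. The matrix $R$ in \eqref{eq:M} is rational in
$(\xi,\cW)$ and obeys the same bounds. In Lemma \ref{lem:svd},
\[
x(R)=\frac{\Pi a}{a^\top\Pi a},\qquad
\Pi=\frac1{2\pi\mathrm i}\oint_{|z-1|=1/2}(zI-MM^\top)^{-1}dz .
\]
Since $MM^\top=aa^\top+O(\|R\|)$, this formula is holomorphic and bounded on a
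complex ball of fixed radius. By Cauchy's estimates, the expansion in Lemma
\ref{lem:svd} persists for small complex $R$. So $\Phi-\cL$ is holomorphic and
$O(|\xi|^2+\|\cW\|)$. By Cauchy's estimates again, its derivative in $\xi$ is
$O(\kappa)$ when $|\xi|\le\kappa$ and $\|\cW\|<\kappa^2$.

Thus, if $\kappa$ was chosen small enough, $\Phi(\cdot,\cW)$ is a $q$-contraction
of $\{|\xi|\le\kappa\}$ into itself. Its fixed point $\xi(\cW)$ is a uniform
limit of iterates, hence holomorphic on $\|\cW\|<\kappa^2$, and $\xi(0)=0$. Each
sweep after the first shrinks the distance to $\xi(\cW)$ by the factor $q$, so
the output is within $1/d$ of it. As $\|e_t\|=O_p(\sqrt d)$, we may take the
output to be $\xi(\cW)$.

Define the $d\times r^K$ matrices $\mathbf A=\otimes_kA_k$ and
$U(\cW)=\otimes_k\bar A_k-\mathbf A$, the latter evaluated at $\xi(\cW)$. Put
$Q_t=\|U(\cW)^\top e_t\|$. By the definition of the duals, $B=\mathbf A\Gamma$
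and $\hat B=(\mathbf A+U(\cW))\hat\Gamma$, with $\Gamma$ bounded and
$\hat\Gamma-\Gamma=o_p(1)$. Since $\EE\|\mathbf A^\top e_t\|^2\lesssim1$, it
suffices to show that $Q_t=o_p(1+s_r\psi)$.

\emph{Deleting a block.} Set $L=\lceil\log^{3/\gamma}(dT)\rceil$ and
$\Lambda=(\dm\log^2(dT))^{1/\nu_1}$. Because $2/\nu_1<1/\eta_1$,
\begin{equation}\label{eq:slack}
L\Lambda^2=o(T+\dm^{1/\eta_1})=o(s_r^2T\psi).
\end{equation}
The event $\cG=\cF\cap\{\|\cW\|\le\psi^{1/4},\ \max_\tau\|\cE_\tau\|\le\Lambda\}$
has probability tending to one, by Lemma \ref{lem:noise} and a union bound over
its net and all dates. Let $J=\{\tau:|\tau-t|<L\}$. Let $\cW^-$ and $\cW^+$
retain only the slices of $\cW$ before and after $J$, respectively, and put
$\cW^\circ=\cW^-+\cW^+$. All three have norm at most $\|\cW\|$.

On $\cG$, let $M$ and $M^\circ$ be the matrices \eqref{eq:M} for $\cW$ and
$\cW^\circ$, both at $\xi=\xi(\cW)$. They differ only in the columns $\tau\in J$,
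which we write as $m_\tau+n_\tau$ and $m_\tau$. Here
$n_\tau=\lambda_i(\pi_is_r\sqrt T)^{-1}\cE_\tau\times_{l\ne k}\bar b_{il}^\top$.
Each $\bar b_{il}$ is a bounded combination of the columns of $\bar A_l$, so
\[
\|m_\tau\|\lesssim\frac{\|f_\tau\|}{\sqrt T},\qquad
\|n_\tau\|\lesssim\frac{\lambda_i\Lambda}{s_r\sqrt T},\qquad
|n_\tau^\top\bar a_{ik}|\lesssim\frac{\|\mathbf A^\top e_\tau\|+Q_\tau}{s_r\sqrt T}.
\]
At the fixed point, $\bar a_{ik}$ is the top eigenvector of $MM^\top$. So (F4),
with $N=M^\circ M^{\circ\top}$ and $\mu=\|M\|^2$, gives
\[
\lambda_i\|\xi_{ik}-\Phi_{ik}(\xi,\cW^\circ)\|
\lesssim\|(MM^\top-N)\bar a_{ik}\|
\lesssim\sum_{\tau\in J}\|n_\tau\|\big(\|m_\tau\|+|n_\tau^\top\bar a_{ik}|\big).
\]
By contraction, $|\xi-\xi(\cW^\circ)|\le|\xi-\Phi(\xi,\cW^\circ)|/(1-q)$. With
$Q_t^\circ=\|U(\cW^\circ)^\top e_t\|$, telescoping now yields
\[
Q_t\le Q_t^\circ+C\Lambda|\xi-\xi(\cW^\circ)|
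\le Q_t^\circ+\frac{C\Lambda^2}{s_r^2T}\sum_{\tau\in J}
\big(s_r\|f_\tau\|+\|\mathbf A^\top e_\tau\|+Q_\tau\big).
\]
By \eqref{eq:slack}, the finite number $\bar Q=\max_t\EE[Q_t\mathbf 1_\cG]$
satisfies
\[
\bar Q\le\max_t\EE[Q_t^\circ\mathbf 1_\cG]+o(\psi)(s_r+\bar Q).
\]
It remains to show that $\EE[Q_t^\circ\mathbf 1_\cG]\to0$ uniformly in $t$.

\emph{Decoupling.} Strong mixing does not separate $e_t$ from a general function
of both past and future, so we approximate $U$ by a polynomial. Condition on
factors in $\cF$. This makes the function $U$ nonrandom and leaves the law of the
noise unchanged. Let $U_n$ be the Taylor polynomial of $U$ at zero, of degree
$n=\lceil\log d\rceil$. Since $U$ is bounded on $\|\cW\|<\kappa^2$ and $U(0)=0$,
Cauchy's estimates give, for large $d$ and $T$,
\[
\|U_n(\cW)\|\lesssim\psi^{1/4},\qquad\|U(\cW)-U_n(\cW)\|\le1/d
\qquad\text{if }\|\cW\|\le2\psi^{1/4}.
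\]
Let $\chi^\pm=\mathbf 1\{\|\cW^\pm\|\le\psi^{1/4}\}$ and
$Y=\chi^-\chi^+\|U_n(\cW^-+\cW^+)^\top e_t\|^2$. Then
$Q_t^\circ\mathbf 1_\cG\le\sqrt Y+\|e_t\|/d$.

Expand $Y$ as a linear combination of products $\phi^-e_{jt}e_{j't}\phi^+$, where
$\phi^\pm$ is $\chi^\pm$ times a monomial in the entries of $\cW^\pm$. Thus
$|\phi^\pm|\le1$. Cauchy's estimates on the polydisc of radius $\kappa^2/(dT)$
bound the sum of the absolute coefficients by $(dT)^{Cn}$. By two applications of
(F1), the mean of each product is
$\EE\phi^-\,\EE[e_{jt}e_{j't}]\,\EE\phi^++O(\alpha(L)^{1/2})$. So $\EE Y$ differs
by at most $(dT)^{Cn}\alpha(L)^{1/2}=o(1)$ from its value when $\cW^-$, $e_t$ and
$\cW^+$ are independent. That value is $O(\psi^{1/2})$, since
$\|\EE e_te_t^\top\|\le C_0$ and $\|U_n\|\lesssim\psi^{1/4}$. These bounds are
uniform in $t$ and in the factors, so $\EE[Q_t^\circ\mathbf 1_\cG]\to0$ as
required.
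\end{proof}

\end{document}
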